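# Submodular Maximization over Matroid Bases: the Optimal Ratio for Packing Numbers up to 1.88

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a non-negative submodular function, not necessarily monotone, over the bases of a matroid whose fractional base packing number is at least $\nu$. For every fixed $1<\nu\le\nu_0=1.880\ldots$, we show that the optimal approximation ratio of randomized polynomial-time algorithms in the value oracle model is exactly
$$\Big(\frac{\nu}{\nu-1}+\frac1{e-1}\Big)^{-1}.$$
Both the algorithm and the hardness result improve on earlier bounds, which were almost a factor of 2 apart. By duality, the optimal ratio for matroids covered by $k\ge3$ bases is $1/(k+\frac1{e-1})$. For matroids with two disjoint bases we do not determine the optimal ratio, but we narrow its range from $[1/4,\,0.394]$ to $[3/8,\,0.388]$.

The algorithms rest on one inequality for the multilinear relaxation. Its error term is linear, and so can be removed by online gradient ascent.

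*Keywords:* submodularity, matroid bases, approximation algorithms, symmetry gap

## 1. Introduction

A function $f\colon2^{\mathcal U}\to\mathbb R$ on a finite ground set $\mathcal U$ is *submodular* if
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B),\qquad A,B\subseteq\mathcal U.$$
Our subject is the maximization of a non-negative submodular function over the bases of a matroid. Filmus [1] analyzed two natural algorithms for special cases of this problem by proving tight inequalities on submodular functions. He showed that for non-monotone $f$, local search with polynomial-size neighbourhoods has a vanishing approximation ratio. We ask what the best possible algorithm achieves.

Vondrák [2] showed that no constant ratio is attainable for all matroids, and he identified the relevant parameter. A matroid has *(fractional base) packing number* at least $\nu$ if some distribution on its bases contains each element with probability at most $1/\nu$. For example, a matroid with two disjoint bases has packing number at least 2.

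Let $\alpha(\nu)$ be the supremum of the ratios attained in expectation, on all matroids with packing number at least $\nu$, by randomized polynomial-time algorithms with oracle access to $f$ and to the matroid. Vondrák proved that $\alpha(\nu)\ge\frac12(1-1/\nu)$ for $1<\nu\le2$, and that $\alpha(\nu)\le1-1/\nu$ when $\nu=k/(k-1)$ for an integer $k$. The construction of Oveis Gharan and Vondrák [3] lowers the latter bound to $1-e^{-(1-1/\nu)}$. These are the best earlier bounds that we know of.

Neither bound is tight. Define
$$\kappa=\frac1{e-1},\qquad c(\nu)=\Big(\frac\nu{\nu-1}+\kappa\Big)^{-1},\qquad \nu_0=\frac{e^2-e-1}{e^2-2e}=1.880\ldots$$
The function $c$ is increasing, and $c(\nu_0)=1/e$.

**Theorem 1.**

*(a) If $1<\nu\le\nu_0$ then $\alpha(\nu)=c(\nu)$.*

*(b) If $\nu_0<\nu\le2$ then $1/e\le\alpha(\nu)\le c(\nu)$. Moreover,*
$$\frac38\le\alpha(2)\le\frac{e-1}{2e-1}=0.3873\ldots$$

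The algorithm comes from an inequality. Let $F$ be the multilinear relaxation of $f$, and let $\varphi(w)=\int_0^1e^{-\tau w}\,d\tau=(1-e^{-w})/w$. Suppose that $x,v\in[0,1]^{\mathcal U}$ satisfy $x_i\ge1-e^{-v_i}$ for all $i$. We construct a vector $G$ such that for every set $\mathcal O$,
$$F(x)+\langle G,\mathbf 1_{\mathcal O}-v\rangle\ \ge\ f(\mathcal O)\cdot\min_{i\in\mathcal U}\,(1-x_i)\,\varphi(1-v_i).\tag{1}$$

We think of $v$ as a guess for the optimal base $\mathcal O$, and of $x$ as the solution that we output. Online gradient ascent produces guesses for which the linear term is, on average, at most a negligible amount. Given a guess, the packing number lets us find a fractional base $x$ for which the minimum in (1) is at least $c(\nu)$.

This estimate is tight at $v_i=0$ and at $v_i=1$. Each of the two cases has a function attaining it, and the sum of the two functions is our hard instance.

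*Organization.* In §2 we prove a general form of (1) and work out three instances of it. In §3 we derive the algorithms and the matching hardness result, which together prove Theorem 1. Appendix A compares the bounds with earlier ones.

*Notation.* We write $\mathbf 1_S$ for the characteristic vector of $S$, $S\triangle T$ for symmetric difference, and $a_+=\max(a,0)$. The expression $[E]$ is 1 if the condition $E$ holds and 0 otherwise. For a vector $\omega$ we put $\omega(S)=\sum_{i\in S}\omega_i$. For $y\in[0,1]^{\mathcal U}$, the random set $R\sim y$ contains each $i$ independently with probability $y_i$. The *multilinear relaxation* of $f$ is $F(y)=\mathbb E_{R\sim y}f(R)$.

## 2. Method

We first define the objects that enter the inequality (§2.1), and then prove it (§2.2). Three instances follow (§2.3), two of which drive our algorithms. We end by describing the earlier work on which the method builds (§2.4). No matroid appears in this section.

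### 2.1. Setup

The inequality takes the following data:

- A non-negative submodular function $f$ on $\mathcal U$.
- Two points $x,v\in[0,1]^{\mathcal U}$.
- A set $\mathcal O\subseteq\mathcal U$.

The two points determine a path that descends from $x$. For $\tau\in[0,1]$, let
$$y_i(\tau)=\big(1-(1-x_i)e^{\tau v_i}\big)_+,\qquad K(\tau)=\{i:(1-x_i)e^{\tau v_i}\le1\}.$$
Thus $y(0)=x$, and an element leaves $K(\tau)$ when its coordinate is stopped at zero. Define the vector $G=G_f(x,v)$ by
$$G_i=\int_0^1e^{-\tau}\,[i\in K(\tau)]\mathop{\mathbb E}_{R\sim y(\tau)}\big(f(R\cup\{i\})-f(R)\big)\,d\tau.\tag{2}$$
Note that $G$ does not depend on $\mathcal O$.

To each element we attach two non-negative numbers,
$$h_i=\int_0^1e^{-\tau}y_i(\tau)\,d\tau,\qquad \ell_i=\int_0^1e^{-\tau}\,[i\notin K(\tau)]\,d\tau.$$
If $x_i\ge1-e^{-v_i}$ then $i\in K(\tau)$ for all $\tau$, and so
$$h_i=1-\frac1e-(1-x_i)\,\varphi(1-v_i),\qquad \ell_i=0.\tag{3}$$

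A non-negative vector $\omega\in\mathbb R^{\mathcal U}$ is a *penalty vector* for $(f,\mathcal O)$ if $\omega(\mathcal O)\le f(\mathcal O)$, $\omega(\mathcal U\setminus\mathcal O)\le f(\mathcal O)$, and
$$f(S)\ge f(\mathcal O)-\omega(S\triangle\mathcal O)\qquad\text{for all }S\subseteq\mathcal U.$$

### 2.2. Method

**Proposition 2.** *Let $f,x,v,\mathcal O$ be as in §2.1, and let $G=G_f(x,v)$.*

*(a) Every penalty vector $\omega$ for $(f,\mathcal O)$ satisfies*
$$F(x)+\langle G,\mathbf 1_{\mathcal O}-v\rangle\ \ge\ \Big(1-\frac1e\Big)f(\mathcal O)-\sum_{i\notin\mathcal O}\omega_ih_i-\sum_{i\in\mathcal O}\omega_i\ell_i.$$

*(b) If $x_i\ge1-e^{-v_i}$ for all $i$, then (1) holds.*

To pass from (a) to (b), we need to know that penalty vectors exist.

**Lemma 3.** *For every non-negative submodular $f$ and every set $\mathcal O$, there is a penalty vector for $(f,\mathcal O)$.*

*Proof.* We use Edmonds' min-max theorem [4, 5]. It states that if $g$ is submodular and $g(\emptyset)=0$, then some vector $s$ satisfies $s(T)\le g(T)$ for all $T$ and $\sum_i\min(s_i,0)=\min_Tg(T)$. The vector $\omega_i=(-s_i)_+$ then satisfies $g(T)\ge-\omega(T)$, and its total weight is $-\min_Tg(T)$.

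Apply this to $T\mapsto f(\mathcal O\cup T)-f(\mathcal O)$ on $\mathcal U\setminus\mathcal O$, and to $T\mapsto f(\mathcal O\setminus T)-f(\mathcal O)$ on $\mathcal O$. Both functions are submodular and bounded below by $-f(\mathcal O)$. We obtain a vector $\omega\ge0$ with weight at most $f(\mathcal O)$ on each of the two parts. By submodularity,
$$f(S)\ge f(S\cup\mathcal O)+f(S\cap\mathcal O)-f(\mathcal O)\ge f(\mathcal O)-\omega(S\setminus\mathcal O)-\omega(\mathcal O\setminus S).\qquad\square$$

*Proof of Proposition 2.* The path $y$ is continuous and piecewise smooth. For all but finitely many $\tau$,
$$y_i'(\tau)=-v_i\,(1-y_i(\tau))\,[i\in K(\tau)].$$
By multilinearity, $\mathbb E_{R\sim y}\big(f(R\cup\{i\})-f(R)\big)=(1-y_i)\,\partial_iF(y)$. The chain rule and integration by parts therefore give
$$\langle G,v\rangle=-\int_0^1e^{-\tau}\frac{d}{d\tau}F(y(\tau))\,d\tau=F(x)-\frac{F(y(1))}e-\int_0^1e^{-\tau}F(y(\tau))\,d\tau.\tag{4}$$

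For any sets $R$ and $K$, submodularity implies
$$\sum_{i\in\mathcal O\cap K}\big(f(R\cup\{i\})-f(R)\big)\ge f(R\cup(\mathcal O\cap K))-f(R).$$
The symmetric difference of $R\cup(\mathcal O\cap K)$ and $\mathcal O$ is contained in $(R\setminus\mathcal O)\cup(\mathcal O\setminus K)$. Hence
$$f(R\cup(\mathcal O\cap K))\ge f(\mathcal O)-\omega(R\setminus\mathcal O)-\omega(\mathcal O\setminus K).$$
Take $K=K(\tau)$, average over $R\sim y(\tau)$, and integrate against $e^{-\tau}$. This gives
$$\langle G,\mathbf 1_{\mathcal O}\rangle\ge\Big(1-\frac1e\Big)f(\mathcal O)-\sum_{i\notin\mathcal O}\omega_ih_i-\sum_{i\in\mathcal O}\omega_i\ell_i-\int_0^1e^{-\tau}F(y(\tau))\,d\tau.\tag{5}$$
Subtracting (4) from (5) and using $F(y(1))\ge0$ proves (a).

For (b), take the penalty vector given by Lemma 3. By (3), all $\ell_i$ vanish. Since $h_i\ge0$, we have $\sum_{i\notin\mathcal O}\omega_ih_i\le f(\mathcal O)\max_ih_i$. Substituting the value of $h_i$ from (3) gives (1). $\square$

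The functions of Oveis Gharan and Vondrák [3] explain the factor $\varphi$. Take elements $b_1,\dots,b_m$ and large disjoint sets $A_1,\dots,A_m$ of further elements, and let
$$f(S)=\sum_{j=1}^m[S\cap A_j\ne\emptyset\text{ and }b_j\notin S].\tag{6}$$
Choose $j$ uniformly, and let $\mathcal O$ consist of a uniformly random element of $A_j$ together with all $b_i$ for $i\ne j$. Then $f(\mathcal O)=1$. If $v=\mathbb E\,\mathbf 1_{\mathcal O}$, then the linear term in (1) has mean zero, and $v_{b_j}=1-1/m$.

Let $x$ agree with $v$ on the sets $A_j$ and equal $\xi$ on the elements $b_j$. As the sets $A_j$ grow, $F(x)$ tends to $m(1-e^{-1/m})(1-\xi)=(1-\xi)\varphi(1/m)$. This is exactly the term of $b_j$ in (1).

### 2.3. Examples

The simplest choice is $x=v$.

**Lemma 4.** *Let $f$ be non-negative and submodular. Let $\mathcal O$ be a random set with $\mathbb E\,\mathbf 1_{\mathcal O}=v$, and let $p=\max_iv_i$. Then*
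$$F(v)\ge\big(1-e^{-(1-p)}\big)\,\mathbb Ef(\mathcal O).$$

*Proof.* Since $v_i\ge1-e^{-v_i}$, inequality (1) holds with $x=v$. We have $(1-v_i)\varphi(1-v_i)=1-e^{-(1-v_i)}$. Now take the expectation over $\mathcal O$. $\square$

This bound is useless when $v$ has coordinates near 1, so we next move $x$ away from $v$. We call $u$ a *$t$-cap* of $v$ if
$$\min(v_i,t)\le u_i\le t\qquad\text{for all }i.$$
A cap lowers the large coordinates to $t$, and it may raise the others as far as $t$. We need this freedom because the coordinates of a fractional base have a fixed sum.

Fix $\nu>1$, write $c=c(\nu)$, and let $u$ be a $(1/\nu)$-cap of $v$. Put
$$x=(1-\kappa c)\,u+\kappa c\,v,\qquad w_i=1-v_i.\tag{7}$$
The definition of $c$ gives $0<\kappa c<1$ and $(1-\kappa c)(1-1/\nu)=c$. Therefore
$$\begin{aligned}&1-x_i\ge c\,(1+\kappa w_i)&&\text{for all }i,\text{ with equality if }v_i\ge1/\nu,\\&x_i\ge v_i\ge 1-e^{-v_i}&&\text{if }v_i\le1/\nu.\end{aligned}\tag{8}$$

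The function $1/\varphi(w)=\frac w2+\frac w2\coth\frac w2$ is convex, since $(z\coth z)''=2(z\coth z-1)/\sinh^2z\ge0$. Its values at 0 and 1 are 1 and $1+\kappa$. Hence
$$(1+\kappa w)\,\varphi(w)\ge1\qquad\text{for }0\le w\le1,\tag{9}$$
with equality at both endpoints.

**Lemma 5.** *Let $f$ be non-negative and submodular, let $1<\nu\le\nu_0$, and let $x$ be given by (7). For every set $\mathcal O$,*
$$F(x)+\langle G_f(x,v),\mathbf 1_{\mathcal O}-v\rangle\ge c(\nu)f(\mathcal O).$$

*Proof.* We check that $x_i\ge1-e^{-v_i}$. For $v_i\le1/\nu$, this is part of (8). Otherwise, since $c\le1/e$ and $\kappa<1$,
$$1-x_i=c\,(1+\kappa w_i)\le e^{-1}e^{w_i}=e^{-v_i}.$$
So (1) holds. By (8) and (9), the minimum in (1) is at least $c$. $\square$

When $\nu>\nu_0$, some coordinates of the path can be stopped at zero, and the numbers $\ell_i$ come into play. We pay for them by applying the proposition a second time, to the function $\bar f(S)=f(\mathcal U\setminus S)$. This function is also non-negative and submodular.

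**Lemma 6.** *Let $f$ be non-negative and submodular, let $\nu=2$, and let $x$ be given by (7). Put*
$$\rho=\frac{c(2)-1/e}{1-1/e},\qquad H=\frac{G_f(x,v)-\rho\,G_{\bar f}(w,w)}{1+\rho}.$$
*For every set $\mathcal O$,*
$$\frac{F(x)+\rho F(v)}{1+\rho}+\langle H,\mathbf 1_{\mathcal O}-v\rangle\ge0.3751\,f(\mathcal O).$$

*Proof.* Write $c=c(2)=e^{-\lambda}$. Numerically,
$$c=0.38730\ldots,\qquad\lambda=0.94855\ldots,\qquad\kappa=0.58197\ldots,\qquad\rho=0.03072\ldots$$
In particular $\kappa<\lambda<1<2\lambda-\kappa$. Let $\omega$ be a penalty vector for $(f,\mathcal O)$. For an element $i$, define
$$q_i(\tau)=c\,(1+\kappa w_i)\,e^{\tau v_i}\le\exp(\kappa w_i+\tau v_i-\lambda).\tag{10}$$

*Bounding $h_i$.* The exponent in (10) is at most $\max(\kappa,\tau)-\lambda$. Since $\kappa<\lambda$, it follows that $(q_i(\tau)-1)_+\le(e^{\tau-\lambda}-1)_+$. By (8),
$$y_i(\tau)\le(1-q_i(\tau))_+=1-q_i(\tau)+(q_i(\tau)-1)_+.$$
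Integrating and using (9), we get
$$h_i\le1-\frac1e-c+\int_\lambda^1(c-e^{-\tau})\,d\tau=1-c\,(1+\lambda).$$

*Bounding $\ell_i$.* If $v_i\le1/2$ then $\ell_i=0$ by (8) and (3). Otherwise, (8) shows that $i\notin K(\tau)$ exactly when $q_i(\tau)>1$. By (10), this requires
$$\tau>\frac{\lambda-\kappa w_i}{v_i}=\lambda+(\lambda-\kappa)\frac{w_i}{v_i}\ge\lambda+(\lambda-\kappa)w_i.$$
Thus $\ell_i\le\big(e^{-\lambda-(\lambda-\kappa)w_i}-1/e\big)_+$. This bound is convex in $w_i$, equals $c-1/e$ at $w_i=0$, and vanishes at $w_i=1$. So in all cases $\ell_i\le(c-1/e)\,v_i$.

With these bounds, Proposition 2(a) gives
$$F(x)+\langle G_f(x,v),\mathbf 1_{\mathcal O}-v\rangle\ge\Big(c\,(1+\lambda)-\frac1e\Big)f(\mathcal O)-\Big(c-\frac1e\Big)\sum_{i\in\mathcal O}\omega_iv_i.\tag{11}$$

*The second application.* The vector $\omega$ is also a penalty vector for $(\bar f,\mathcal U\setminus\mathcal O)$. Apply Proposition 2(a) to this pair, with both points equal to $w$. The multilinear relaxation of $\bar f$ takes the value $F(v)$ at $w$, and $\mathbf 1_{\mathcal U\setminus\mathcal O}-w=-(\mathbf 1_{\mathcal O}-v)$. By (3), the two numbers attached to $i$ are now $(1-1/e)-(1-e^{-v_i})$ and $0$. Since $\omega(\mathcal O)\le f(\mathcal O)$, we obtain
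$$F(v)-\langle G_{\bar f}(w,w),\mathbf 1_{\mathcal O}-v\rangle\ge\sum_{i\in\mathcal O}\omega_i(1-e^{-v_i})\ge\Big(1-\frac1e\Big)\sum_{i\in\mathcal O}\omega_iv_i.\tag{12}$$

Add $\rho$ times (12) to (11). The sums over $\mathcal O$ cancel. After division by $1+\rho$, the coefficient of $f(\mathcal O)$ is
$$\frac{c\,(1+\lambda)-1/e}{1+\rho}>\frac{0.3867}{1.0308}>0.3751.\qquad\square$$

### 2.4. Relation to the measured continuous greedy algorithm

When $x_i=1-e^{-v_i}$, our path ends at the origin. Read backwards, it is the trajectory of the measured continuous greedy algorithm of Feldman, Naor and Schwartz [6] with constant direction $v$, and (1) recovers their ratio $1/e$. Lu et al. [7] express this case as an inequality with a linear error term.

Averaging marginal values along a path with exponential weights goes back to the non-oblivious local search of Filmus and Ward [8]. The use of such averages in online gradient ascent is due to Zhang et al. [9], and was developed further by Pedramfar and Aggarwal [10].

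Proposition 2 differs from the usual analysis in two respects. First, $x$ is chosen separately from $v$, so the elements needed to complete a base are present along the path. Second, a single penalty vector serves for the whole path. As a result, the worst element is chosen once, after integration, and not separately at each time.

In Lemma 6, elements with large $v_i$ are held back, and a second solution compensates for the loss. This idea appears in Ene and Nguyen [11] and in Buchbinder and Feldman [12]. The quantity in Lemma 4 was studied by Chekuri and Livanos [13], who proved that inequality with the smaller constant $(1-p)(1-1/e)$.

## 3. Applications

Throughout this section, $f$ is a non-negative submodular function given by a value oracle, and $\mathcal M$ is a matroid on $\mathcal U$ given by an independence oracle. We write $n=|\mathcal U|$, $r$ for the rank function, and $\mathcal O$ for a base maximizing $f$. The *independence polytope* consists of all $u\ge0$ with $u(S)\le r(S)$ for every $S$. Its face $u(\mathcal U)=r(\mathcal U)$ is the *base polytope* $\mathcal P$, which is the convex hull of the bases [4].

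*Comments.* (1) We rely on two standard tools. First, submodular minimization and Euclidean projection onto $\mathcal P$ take polynomial time [5]. Second, given $x\in\mathcal P$, one can sample in polynomial time a base $Z$ with $\mathbb Ef(Z)\ge F(x)$, whether or not $f$ is monotone [2, 14].

(2) We count operations on real numbers at unit cost. The hardness result counts only value queries.

### 3.1. Gradient ascent

The packing number is what allows us to find caps inside the base polytope.

**Lemma 7.** *If $\mathcal M$ has packing number at least $\nu$, then every $v\in\mathcal P$ has a $(1/\nu)$-cap $u\in\mathcal P$. It can be found in polynomial time.*

*Proof.* Let $t=1/\nu$. Start with $u_i=\min(v_i,t)$, which is a point of the independence polytope. Raise each coordinate in turn until it reaches $t$ or cannot be raised within that polytope. Each step is one submodular minimization. The result is a $t$-cap of $v$.

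Call $S$ *tight* if $u(S)=r(S)$. By submodularity of $r$, the union $J$ of all tight sets is tight. Every $i\notin J$ has $u_i=t$. By assumption, some $z\in\mathcal P$ has all coordinates at most $t$. Hence
$$u(\mathcal U)=r(J)+t\,|\mathcal U\setminus J|\ge z(J)+z(\mathcal U\setminus J)=r(\mathcal U),$$
and so $u\in\mathcal P$. $\square$

**Theorem 8.**

*(a) Fix $1<\nu\le\nu_0$. For every $\epsilon>0$, a randomized algorithm running in time polynomial in $n$ and $1/\epsilon$ has approximation ratio $c(\nu)-\epsilon$ on matroids with packing number at least $\nu$.*

*(b) A randomized polynomial-time algorithm has approximation ratio $3/8$ on matroids with packing number at least 2.*

*Proof.* We start with (a). Delete all loops, which changes neither the bases nor the packing number. Let $\beta=1-1/\nu$ and $M=f(\emptyset)+\sum_if(\{i\})$. Since $f$ is non-negative and submodular, $0\le f(S)\le M$ for all $S$. We may assume that $M>0$.

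We first compare $M$ with the optimum. Let $I$ be empty or a singleton. Take a random base containing each element with probability at most $1/\nu$, and extend $I$ to a base $Z$ using its elements. A penalty vector for $(f,I)$ shows that $\mathbb Ef(Z)\ge f(I)-f(I)/\nu$. Thus $f(\mathcal O)\ge\beta f(I)$, and
$$M\le(n+1)f(\mathcal O)/\beta.\tag{13}$$

Set $T=\lceil(n(n+1)/(\beta\epsilon))^2\rceil$ and $\eta=1/(M\sqrt T)$. Let $v^1$ be any point of $\mathcal P$. For $j=1,\dots,T$, the algorithm does the following:

1. Compute a $(1/\nu)$-cap $u^j\in\mathcal P$ of $v^j$ by Lemma 7, and form $x^j\in\mathcal P$ by (7).
2. Using the path determined by $x^j$ and $v^j$, draw $\tau$ uniformly from $[0,1]$ and draw $R\sim y(\tau)$. Set
$$g^j_i=e^{-\tau}\,[i\in K(\tau)]\,\big(f(R\cup\{i\})-f(R)\big).$$
3. Let $v^{j+1}$ be the projection of $v^j+\eta g^j$ onto $\mathcal P$.

At the end, it picks $j\in\{1,\dots,T\}$ uniformly and rounds $x^j$ to a base $Z$.

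The analysis of step 3 is that of Zinkevich [15]. Projection does not increase the distance to $\mathbf 1_{\mathcal O}\in\mathcal P$, and $\|g^j\|^2\le nM^2$. Therefore
$$\|v^{j+1}-\mathbf 1_{\mathcal O}\|^2\le\|v^j-\mathbf 1_{\mathcal O}\|^2-2\eta\langle g^j,\mathbf 1_{\mathcal O}-v^j\rangle+\eta^2nM^2.$$
Sum over $j$, and use $\|v^1-\mathbf 1_{\mathcal O}\|^2\le n$ together with (13). We get
$$\frac1T\sum_{j=1}^T\langle g^j,\mathbf 1_{\mathcal O}-v^j\rangle\le\frac n{2\eta T}+\frac{\eta nM^2}2=\frac{nM}{\sqrt T}\le\epsilon f(\mathcal O).\tag{14}$$
By (2), the expectation of $g^j$ given the earlier iterations is $G_f(x^j,v^j)$. Lemma 5 and (14) now give
$$\mathbb Ef(Z)\ge\frac1T\sum_{j=1}^T\mathbb EF(x^j)\ge c(\nu)f(\mathcal O)-\frac1T\sum_{j=1}^T\mathbb E\langle g^j,\mathbf 1_{\mathcal O}-v^j\rangle\ge(c(\nu)-\epsilon)f(\mathcal O).$$

For (b), take $\nu=2$ and $\epsilon=10^{-4}$, and make two changes. In step 2, estimate both vectors appearing in the definition of $H$ in Lemma 6, and let $g^j$ be the corresponding combination. Its coordinates are still at most $M$ in absolute value, so (14) holds. At the end, round $x^j$ with probability $1/(1+\rho)$, and round $v^j$ otherwise. Lemma 6 gives $\mathbb Ef(Z)\ge(0.3751-\epsilon)f(\mathcal O)=\frac38f(\mathcal O)$. $\square$

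In particular, part (b) applies to the partition constraint of [1], in which exactly one element is chosen from each part, provided that every part has at least two elements.

### 3.2. Tightness

We use Vondrák's symmetry gap theorem [2], which we now state.

*Symmetry gap.* Let $f$ be non-negative and submodular on $\mathcal U$. Let $\mathcal D\subseteq2^{\mathcal U}$ be a family of feasible sets, and let $P(\mathcal D)$ be the convex hull of their characteristic vectors. For a permutation group $\mathcal G$ on $\mathcal U$, let $\bar x$ denote the average of $x$ over $\mathcal G$. The instance is *strongly symmetric* if $f$ is invariant under $\mathcal G$ and the feasibility of a set $S$ depends only on $\overline{\mathbf 1_S}$. Its *symmetry gap* is
$$\gamma=\frac{\max_{x\in P(\mathcal D)}F(\bar x)}{\max_{x\in P(\mathcal D)}F(x)}.$$

*Refinement.* A *refinement* of $\mathcal D$ replaces each element by $N$ copies. A set is feasible in the refinement if the vector listing the fraction of copies that it takes of each element lies in $P(\mathcal D)$.

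The theorem says that for a strongly symmetric instance and any $\epsilon>0$, every randomized $(1+\epsilon)\gamma$-approximation algorithm for maximizing non-negative submodular functions over refinements of $\mathcal D$ needs exponentially many value queries.

Below, a *partition matroid* has a quota for each part, and its bases are the sets that meet every quota exactly.

**Theorem 9.** *Fix $\nu>1$ and $\epsilon>0$. Every randomized algorithm with approximation ratio $c(\nu)+\epsilon$ on partition matroids with packing number at least $\nu$ needs exponentially many value queries.*

*Proof.* Let $m\ge\nu$ be a large integer, and let $d=\lceil(\nu-1)m\rceil$. The ground set is the disjoint union of $A=\{a_1,\dots,a_m\}$, $B=\{b_1,\dots,b_m\}$, a set $C$ of size $m$, and a set $D$ of size $d$. A feasible set consists of

- one element of $A$,
- one element of $C$, and
- $m-1$ elements of $B\cup D$.

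Each refinement is the family of bases of a partition matroid, with all part sizes and quotas multiplied by $N$. A uniformly random base contains each element with probability $1/m$ or $(m-1)/(m+d)$. Both are at most $1/\nu$, so the packing number is at least $\nu$.

Let $\theta=1-(1-1/m)^m$, and define
$$f(S)=m\sum_{i=1}^m[a_i\in S\text{ and }b_i\notin S]\ +\ \frac1\theta\sum_{b\in D}[S\cap C\ne\emptyset\text{ and }b\notin S].$$
The two sums correspond to the two extreme cases of (6), with many classes and with one class.

Every term has the form $[S\cap W\ne\emptyset\text{ and }b\notin S]$ with $b\notin W$. In such a term, the marginal value of an element of $W$ is $[S\cap(W\cup\{b\})=\emptyset]$, and that of $b$ is $-[S\cap W\ne\emptyset]$. Both are non-increasing in $S$, so $f$ is submodular.

Let $\mathcal G$ permute the indices of $A$ and $B$ simultaneously, and permute $C$ and $D$ arbitrarily. The orbits are $A,B,C,D$. The function $f$ is invariant, and feasibility depends only on the number of elements taken from each orbit. So the instance is strongly symmetric.

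*The optimum.* Take $a_1$, any element of $C$, and $B\setminus\{b_1\}$. This set is feasible and has value $m+d/\theta$.

*Symmetric points.* A symmetric point $x$ of the base polytope equals $1/m$ on $A\cup C$. It takes constant values $\xi$ on $B$ and $\zeta$ on $D$, with $m\xi+d\zeta=m-1$. A random set $R\sim x$ meets $C$ with probability $\theta$. Hence
$$F(x)=m(1-\xi)+d(1-\zeta)=d+1.$$

The symmetry gap is therefore at most $(d+1)/(m+d/\theta)$. As $m\to\infty$, we have $d/m\to\nu-1$ and $1/\theta\to1+\kappa$. The bound tends to
$$\Big(\frac1{\nu-1}+1+\kappa\Big)^{-1}=c(\nu).$$
Fix a large enough $m$ and apply the symmetry gap theorem. $\square$

Theorem 1 follows from Theorems 8 and 9. For the bound $1/e$ in Theorem 1(b), apply Theorem 8(a) with $\nu_0$ in place of $\nu$.

The result takes a simple form for matroids covered by few bases.

**Corollary 10.** *Fix an integer $k\ge3$. On matroids whose ground set is a union of $k$ bases, the supremum of the approximation ratios of randomized polynomial-time algorithms in the value oracle model is*
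$$\frac1{k+\frac1{e-1}}.$$

*Proof.* Let $\nu=k/(k-1)$, so that $\nu\le3/2<\nu_0$ and $c(\nu)=1/(k+\kappa)$. Maximizing $f$ over the bases of $\mathcal M$ is the same as maximizing $\bar f$ over the bases of the dual matroid.

If $k$ bases cover $\mathcal U$, then the complement of a random one of them contains each element with probability at most $1-1/k=1/\nu$. So Theorem 8(a) applies to the dual.

Conversely, in the dual of a matroid from the proof of Theorem 9, each quota is at least a $1/k$ fraction of its part. Such a matroid is covered by $k$ bases, so the hardness result carries over. $\square$

## Appendix A. Earlier bounds for non-monotone maximization

*Bases.* Lee et al. [16] gave a $1/6-\epsilon$ approximation for matroids with two disjoint bases. Vondrák [2] obtained his ratio by fractional local search among points whose coordinates are all at most $1/\nu$. The points $x^j$ of our algorithm may violate this bound. The table compares the results, with values rounded to four places and arbitrarily small error terms omitted.

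| $\nu$ | Algorithm of [2] | Theorem 8 | Theorem 9 | Hardness from [3] | Hardness from [2] |
|---|---|---|---|---|---|
| $4/3$ | 0.1250 | 0.2182 | 0.2182 | 0.2212 | 0.2500 |
| $3/2$ | 0.1667 | 0.2792 | 0.2792 | 0.2835 | 0.3333 |
| $2$ | 0.2500 | 0.3750 | 0.3873 | 0.3935 | 0.5000 |

We do not know whether $\alpha(\nu)=c(\nu)$ for $\nu_0<\nu\le2$.

*Independent sets.* When every independent set is feasible, a constant ratio is attainable on all matroids. The ratio $1/e$ of [6] was improved to $0.372$ [11], $0.385$ [12] and $0.401$ [17], and Oveis Gharan and Vondrák [3] proved hardness at $0.478$. More recent algorithms and hardness results appear in [18, 19]. Guarantees for independent sets do not carry over unchanged to bases, because completing an independent set to a base can lower its value.
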